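# ON THE ASYMPTOTIC OPTIMALITY OF GALILEO'S BEAM AMONG SIMPLY CONNECTED PLANE ELASTIC SHAPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum weight beams are designed with the flexure formula $\sigma=6M/h^2$, which is justified only when the depth $h$ varies slowly. We ask whether a notched, ribbed or folded body can beat the resulting design, in isotropic plane linear elasticity without self-weight. We prove a sharp inequality: in a bent strip without holes, the mean square stress is at most one third of the square of the peak stress. It holds exactly for periodic strips in pure bending, and asymptotically for slender beams. It follows that, in the slender limit, Galileo's cantilever of uniform strength is the lightest of all simply connected, piecewise smooth bodies that fill a given span and are clamped along one segment. We also treat symmetric cantilever and fixed beams with upper and lower depth bounds, under pointwise stress and deflection constraints. For all but countably many constraint levels, the optimal values converge to the Euler-Bernoulli value and almost optimal designs accumulate at Euler-Bernoulli minimizers, with or without a slope bound. In both design problems the constraints are imposed outside end zones of vanishing length.

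**Key Words:** optimal design, stress constraints, plane elasticity, Euler-Bernoulli beam, isoperimetric inequalities, consistent approximations.

**AMS subject classification.** primary 49Q10; secondary 74K10, 74P05, 31A30

## 1. INTRODUCTION

Galileo [9] found that a cantilever of uniform strength, loaded at its tip, has a depth proportional to the square root of the distance from the tip. Optimal beam design still rests on the same relation: a section of unit width and depth $h$, carrying a moment $M$, has the extreme fiber stress $6|M|/h^2$. In [11], Kirjner Neto and Polak use it to design cantilever and fixed beams under continuum constraints on stress and deflection, with a bound on the slope of $h$. They show that their discretizations are consistent, in the sense of [15], with the Euler-Bernoulli design problem, and they close by pointing to two dimensional models.

The Euler-Bernoulli design problem is itself an approximation to a shape optimization problem in elasticity, and its consistency is a separate question. Beam theory has been justified for a given, slowly varying shape (see, e.g., [7, 17]). However, an optimizer may choose shapes to which that justification does not apply. For plates this happens: optimal designs develop fine ribs [8], and a rapidly varying thickness changes the effective model [13].

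For stiffness, one can bound all shapes at once by using equilibrium alone. For strength one cannot obtain the right constant in this way. A section stressed to $\sigma_0$ in one half and to $-\sigma_0$ in the other is in equilibrium with the moment $\sigma_0h^2/4$, which exceeds the elastic value $\sigma_0h^2/6$ by one half. One must therefore decide whether some shape of the boundary makes the elastic stress resemble this more efficient distribution.

The closest results that we know are those of Wheeler [18] and Banichuk [5]. They apply the maximum principle to the trace of the stress, and show that certain uniformly stressed boundaries minimize stress concentration. Shape derivatives of the peak stress are studied in [6]. When the topology is free, light structures are trusses (see [14] and, for compliance, [3, 4]). The weight of a truss is proportional to the load, and that of a beam to its square root. Hence a theorem on the optimality of beams has to restrict the topology. To our knowledge, it was not known whether the absence of holes is enough.

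In this paper we prove three results, all for piecewise smooth shapes in isotropic plane elasticity. First, a periodic strip without holes, of mean depth $\bar h$, in pure bending by a moment $M$, has a peak stress $\sigma_{\max}$ that satisfies

$$\text{mean value of }|\sigma|^2\le\tfrac13\sigma_{\max}^2,\qquad \sigma_{\max}\ge 6|M|/\bar h^2 .$$

Both inequalities have local, asymptotic versions for slender beams with a variable moment. Thus the flexure formula is a lower bound even where it fails as an approximation. Second, the cantilever of uniform strength is asymptotically the lightest simply connected body that fills the span and is clamped along one segment. No symmetry is assumed, and there are no bounds on depth, slope or curvature. Third, for symmetric profiles with depth bounds, the minimum weight problems of [11] with stress and deflection constraints are the slender limits of the corresponding problems in elasticity. This holds for all but countably many constraint levels, and for every level after a vanishing relaxation of the constraints. The slope bound is not needed.

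We neglect the weight of the beam, as is done in the numerical example of [11]. Since elastic stresses are in general unbounded at a clamped corner, we impose the constraints outside two end zones whose length tends to zero.

Section 2 describes the model. Section 3 contains the inequalities, which are the core of the paper. Cantilevers of arbitrary shape are treated in Section 4, and deflection constraints and fixed beams in Section 5. Section 6 concludes, and a standard estimate for smooth profiles is proved in the Appendix.

## 2. PLANE BEAMS

We take Young's modulus and the width equal to 1. The displacement $u$, strain $e=e(u)$ and stress $\sigma$ are related by

$$e=(1+\nu)\sigma-\nu(\operatorname{tr}\sigma)\,\mathrm{Id},\qquad -1<\nu<1. \tag{2.1}$$

We write $|\sigma|$ for the Frobenius norm. Strength is measured by any norm $|\cdot|_*$ on symmetric matrices such that $|\tau\otimes\tau|_*=1$ for all unit vectors $\tau$. The von Mises, Tresca and principal stress criteria are examples.

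**Definition 2.1.** A *plane beam* is a bounded Lipschitz domain $\Omega\subset(0,L)\times\mathbb R$ whose boundary is a Jordan curve made of a segment $\Gamma_0$ of the line $x=0$, a segment $\Gamma_L$ of the line $x=L$, and two disjoint, piecewise $C^\infty$ arcs $\Gamma_+,\Gamma_-$. These arcs, the *faces*, join the upper and the lower ends of the segments, and otherwise lie in $0<x<L$. □

The faces need not be graphs. The complement of $\Omega$ in $(0,L)\times\mathbb R$ consists of two disjoint, relatively closed sets, $K_+$ above and $K_-$ below.

Let $l\in C^2[0,L]$ and $P\in\mathbb R$ be given, and let $\varepsilon>0$ be small. The displacement $u\in H^1(\Omega)^2$ solves

$$\operatorname{div}\sigma=0\ \text{ in }\Omega,\qquad \sigma n=\pm\tfrac12\varepsilon^2\,l(x)\,(0,n_2)\ \text{ on }\Gamma_\pm,\qquad u=0\ \text{ on }\Gamma_0, \tag{2.2a}$$

where $n$ is the outer normal. Thus each face carries a net vertical load $\frac12\varepsilon^2l$ per unit of span, and the faces are free when $l=0$. For a *cantilever*, $\Gamma_L$ carries the usual parabolic shear traction, with vertical resultant $\varepsilon^2P$. For a *fixed beam*, $u=0$ on $\Gamma_L$ and $P=0$. We define

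$$M_c(x)\triangleq P(L-x)+\int_x^L(t-x)\,l(t)\,dt,\qquad \Omega^\circ\triangleq\Omega\cap\{\sqrt\varepsilon<x<L-\sqrt\varepsilon\}. \tag{2.2b}$$

Loads of order $\varepsilon^2$ call for depths of order $\varepsilon$, so we denote the total length of the section of $\Omega$ at $x$ by $\varepsilon h_\varepsilon(x)$. A positive, continuous, piecewise smooth function $h$ defines the *symmetric profile*

$$\Omega_\varepsilon(h)\triangleq\{(x,y)\mid 0<x<L,\ |y|<\varepsilon h(x)/2\}. \tag{2.2c}$$

We will use Airy's representation of the stress (see [10]). Let

$$\mathcal AU\triangleq\begin{bmatrix}U_{yy}&-U_{xy}\\-U_{xy}&U_{xx}\end{bmatrix}.$$

**Lemma 2.2.** Let $\Omega$ be a cantilever, or a fixed beam with a symmetric profile. Then there are functions $M_\varepsilon$ on $[0,L]$ and $U$ on $(0,L)\times\mathbb R$, with $U$ of class $H^2$ on bounded sets, such that

$$\sigma=\mathcal AU,\quad \Delta^2U=0\ \text{ in }\Omega,\qquad U=\pm\tfrac12\varepsilon^2M_\varepsilon(x)\ \text{ in }K_\pm, \tag{2.3a}$$

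$$\int_\Omega e:\mathcal A\phi=0\quad\text{for all }\phi\in H^2_0(\Omega). \tag{2.3b}$$

For a cantilever $M_\varepsilon=M_c$, and for a fixed beam $M_\varepsilon-M_c$ is affine. For a symmetric profile, $U$ is odd in $y$. Moreover, $U|_\Omega$ is of class $C^2$ up to the faces, except at their corners and ends.

*Proof.* Since $\Omega$ is simply connected, $\sigma=\mathcal AU$ for some $U\in H^2(\Omega)$, unique up to an affine function. The traction $(\mathcal AU)n$ is the tangential derivative of $(U_y,-U_x)$. Hence on $\Gamma_\pm$ the function $U$ has the value and gradient of $\pm\frac12\varepsilon^2M_c+a_\pm$, where $a_\pm$ are affine in $(x,y)$.

For a cantilever, $U_y$ is constant on $\Gamma_L$, and $U_x$ changes by $\varepsilon^2M_c'(L)$ from its lower to its upper end. Since $M_c(L)=0$, we get $a_+=a_-$, and we subtract this function.

For a symmetric profile, uniqueness shows that $u_1$ is odd and $u_2$ is even in $y$, so $U$ may be replaced by its odd part. Then $a_\pm=\pm a(x)+cy$, and we subtract $cy$.

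We extend $U$ as in (2.3a). Identity (2.3b) holds because $\operatorname{div}\mathcal A\phi=0$, and by (2.1) it gives $\Delta^2U=0$. On $\Gamma_\pm$, the function $U\mp\frac12\varepsilon^2M_\varepsilon$ vanishes with its gradient, and its bilaplacian is bounded. By [1] it is of class $H^4$, and so $C^2$, up to smooth parts of $\Gamma_\pm$. □

**Lemma 2.3.** For almost every $x$, and for every $\chi\in C_c^\infty(0,L)$,

$$\frac1\varepsilon\int U_{yy}(x,y)^2\,dy\ge\frac{12M_\varepsilon(x)^2}{h_\varepsilon(x)^3}, \tag{2.4a}$$

$$\int_\Omega\chi\,\big[(\Delta U)^2-|\nabla^2U|^2\big]=2\int_\Omega\chi\det\nabla^2U=-\int_\Omega\chi''U_y^2 . \tag{2.4b}$$

*Proof.* The section at $x$ contains an interval with one end in $K_-$ and the other in $K_+$. Let $\bar y$ be its midpoint. Since $U_y=0$ at both ends, $\varepsilon^2M_\varepsilon=-\int(y-\bar y)U_{yy}\,dy$ over this interval, and the Schwarz inequality gives (2.4a). For (2.4b), mollify $U$, integrate by parts over $(0,L)\times\mathbb R$, and note that $U_y=0$ outside $\Omega$. □

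Let $p(t)\triangleq\frac32t-2t^3$ for $|t|\le\frac12$, and $p(t)\triangleq\pm\frac12$ for $\pm t\ge\frac12$. Then $p\in C^{1,1}$ and $\int (p'')^2=12$. The stress function of beam theory, for a smooth depth $k>0$ and a moment $M$, is

$$U_k[M](x,y)\triangleq\varepsilon^2M(x)\,p\big(y/\varepsilon k(x)\big). \tag{2.5}$$

Its $yy$, $xy$ and $xx$ derivatives are of order $1$, $\varepsilon$ and $\varepsilon^2$, respectively.

**Lemma 2.4.** Consider a cantilever or fixed beam $\Omega_\varepsilon(h)$ with $h\le\beta$.

(a) Let $k$ be smooth, with $0<k\le h$, and with $k=h$ if $P\ne0$. Then $\int_\Omega|\sigma|^2\le C\varepsilon$ and $\|M_\varepsilon\|_{C^4}\le C$, where $C$ depends only on $k$, $\beta$ and the data.

(b) If $h$ is smooth and independent of $\varepsilon$, then, uniformly in $\Omega^\circ$,

$$\sigma_{11}=-\frac{12M_\varepsilon(x)\,y}{\varepsilon h(x)^3}+O(\varepsilon),\qquad \sigma_{12},\ \sigma_{22}=O(\varepsilon). \tag{2.6}$$

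In particular, $|\sigma|_*\le6|M_\varepsilon|/h^2+O(\varepsilon)$ in $\Omega^\circ$. □

The proof is in the Appendix.

## 3. SHARP INEQUALITIES FOR BEAMS OF ARBITRARY SHAPE

The results of this section are local in $x$, and do not depend on the supports. Let $J'$ be a bounded open interval, and let $S'\triangleq J'\times\mathbb R$. We consider sets $\Omega\subset S'$ and functions $U$, indexed by a sequence $\varepsilon\to0$. Constants are independent of $\varepsilon$, and never depend on the regularity of $\partial\Omega$.

**Assumption 3.1.**

(a) $\Omega$ is bounded, it is the part in $S'$ of a piecewise smooth Lipschitz domain, and its area satisfies $|\Omega|\le C\varepsilon$. The set $S'\setminus\Omega$ is the union of disjoint, relatively closed sets $K_\pm$, which contain the points with $\pm y$ large.

(b) $U\in H^2_{loc}(S')$ equals $\pm\frac12\varepsilon^2M_\varepsilon(x)$ in $K_\pm$. In $\Omega$ it is biharmonic, and of class $C^2$ up to $\partial\Omega\cap S'$ except at finitely many points.

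(c) $M_\varepsilon\to M$ in $C^2(\overline{J'})$, and $M$ has no zero in $\overline{J'}$.

(d) $|\mathcal AU|_*\le\sigma_0$ in $\Omega$. □

We write $m\triangleq\varepsilon^2M_\varepsilon$ and $s\triangleq\Delta U$. In $\Omega$, $s$ is the trace of the stress, and it is harmonic. After passing to a subsequence, we can define measures $A$ (area) and $W$ (energy) on $J'$ by

$$A(\chi)\triangleq\lim\frac1\varepsilon\int_\Omega\chi(x),\qquad W(\chi)\triangleq\lim\frac1\varepsilon\int_\Omega\chi(x)\,s^2,\qquad \chi\in C_c(J'). \tag{3.1}$$

We will see that $s^2$ may be replaced here by $|\nabla^2U|^2=|\sigma|^2$.

**Theorem 3.2.** Suppose that Assumption 3.1 holds. Then, as measures on $J'$,

$$W\le\tfrac13\sigma_0^2\,A, \tag{3.2a}$$

$$A\ge(6|M|/\sigma_0)^{1/2}\,dx. \tag{3.2b}$$

If, in addition, the sets $\Omega$ are symmetric profiles and the functions $U$ are odd in $y$, then

$$W\le\big(\tfrac23|M|\sigma_0^3\big)^{1/2}\,dx. \tag{3.2c}$$

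□

A fully stressed horizontal strip in pure bending gives equality throughout. The same strip, inclined, still gives equality in (3.2a) but violates (3.2c). Hence the last hypothesis cannot be dropped.

The proof takes five lemmas. Replacing $U$ by $-U$ if necessary, we assume that $M>0$. We fix an open interval $J$ with $\bar J\subset J'$, and a nonzero $\chi\in C_c^\infty(J)$ with $\chi\ge0$. Let $S\triangleq J\times\mathbb R$, and let $M_-$ and $M_+$ be the minimum and maximum of $M$ on $\bar J$. Integrals with no indicated domain or variable are area integrals over $\Omega\cap S$.

**Lemma 3.3.** For small $\varepsilon$, the following hold in $\Omega\cap S$:

$$|\nabla^2U|\le C,\qquad|\nabla U|\le C\varepsilon^{1/2},\qquad|U|\le C\varepsilon, \tag{3.3a}$$

$$|s|\le\sigma_0+C\varepsilon. \tag{3.3b}$$

Moreover, $\operatorname{dist}(K_+\cap S,K_-\cap S)\ge c\varepsilon$ for some $c>0$, and $\varepsilon^{-1}\int\chi|\nabla^2U|^2\to W(\chi)$.

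*Proof.* By Assumption 3.1(b-d), $\nabla^2U$ is bounded in $S'$, so $\nabla U$ is uniformly Lipschitz there. In $K_\pm$, both $U$ and $\nabla U$ are $O(\varepsilon^2)$. Since $|\Omega|\le C\varepsilon$, every point of $\Omega\cap S$ is within $C\varepsilon^{1/2}$ of $K_+\cup K_-$. This proves (3.3a), and the last assertion follows from (2.4b).

If $z_\pm\in K_\pm\cap S$ are at distance $d$, then $\varepsilon^2\min M_\varepsilon\le U(z_+)-U(z_-)\le C\varepsilon^2d+Cd^2$. Hence $d\ge c\varepsilon$.

At a regular boundary point with unit tangent $\tau$, the traction is $O(\varepsilon^2)$. So $\mathcal AU=s\,\tau\otimes\tau+O(\varepsilon^2)$ there, and $|s|\le\sigma_0+C_1\varepsilon^2$. Let $\psi\triangleq(|s|-\sigma_0-C_1\varepsilon^2)_+$ in $\Omega$, and $\psi\triangleq0$ in $K_\pm$. This function is uniformly bounded. It is subharmonic in $S'$ off a finite set, which is therefore removable. The mean value inequality on discs of a fixed radius gives $\psi\le C|\Omega|$ in $\Omega\cap S$, which proves (3.3b). □

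We will compare two functions that pass from one face to the other. The first is the truncated stress function

$$\omega\triangleq\max\{-\tfrac12,\min\{\tfrac12,U/m\}\}. \tag{3.4a}$$

The second is the capacitary potential of the faces. Let $\mathcal V$ be the space of functions in $H^1(S)$ that vanish a.e. outside $\Omega$, and let $\eta_0\triangleq\min\{1,-1+2\operatorname{dist}(\cdot,K_-\cap S)/c\varepsilon\}$. Let $\eta$ minimize the Dirichlet integral on $\eta_0+\mathcal V$. Then $|\eta|\le1$ and $\eta=\pm1$ in $K_\pm$. Also, $\eta$ is harmonic in $\Omega\cap S$ and, since the faces are Lipschitz, continuous in $S$. Comparison with $\eta_0$ gives

$$\int|\nabla\eta|^2\le\frac C\varepsilon,\qquad\int|\nabla\eta|\le C, \tag{3.4b}$$

and minimality gives

$$\int\nabla\eta\cdot\nabla\zeta=0\quad\text{for all }\zeta\in\mathcal V. \tag{3.4c}$$

Along a further subsequence, we define

$$T\triangleq\lim\frac\varepsilon2\int\chi|\nabla\eta|^2,\qquad\Lambda\triangleq\lim\int\chi|\nabla\omega|,\qquad I\triangleq\lim\varepsilon^2\int\chi|\nabla\omega||\nabla\eta|^2. \tag{3.5}$$

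Thus $T$ measures the conformal length of the beam, and $\Lambda$ the mean length of the level curves of $\omega$. By (3.4b), $T<\infty$. Lemmas 3.5 and 3.6 will show that $I$ and $\Lambda$ are finite.

Let $q\in C[-1,1]$ have mean value $\bar q$, and let $Q(t)\triangleq\int_{-1}^t(q-\bar q)$. Then $\chi Q(\eta)\in\mathcal V$, so that $\int\chi(q(\eta)-\bar q)|\nabla\eta|^2=-\int\chi'Q(\eta)\eta_x=O(1)$. Therefore

$$\varepsilon\int\chi\,q(\eta)|\nabla\eta|^2\to T\int_{-1}^1q(t)\,dt. \tag{3.6}$$

The next lemma is the one that exploits the compatibility of the strains.

**Lemma 3.4.** $W(\chi)\le\sigma_0M_+T$.

*Proof.* Given $\delta>0$, choose a smooth $q$ on $[-1,1]$, equal to $\pm\frac12$ near $\pm1$, with $\int_{-1}^1|q''|\,dt\le1+\delta$. It suffices to let $q'$ rise from $0$ to a plateau slightly above $\frac12$, and then return to $0$.

Since $\eta$ is continuous, $q(\eta)$ is locally constant near $K_\pm$, and so it is smooth in $S$. The function $\phi\triangleq\chi\,(U-m\,q(\eta))$ is of class $H^2$ and vanishes outside $\Omega$. Hence $\phi\in H_0^2(\Omega)$, and $\int s\Delta\phi=0$. With $q$ and its derivatives evaluated at $\eta$,

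$$\Delta\phi=\chi\big[s-mq''|\nabla\eta|^2-2m'q'\eta_x-m''q\big]+2\chi'\big[U_x-m'q-mq'\eta_x\big]+\chi''\big[U-mq\big].$$

By (3.3a) and (3.4b), all terms but the first two have $L^1$ norm $O(\varepsilon^{3/2})$. Consequently,

$$\frac1\varepsilon\int\chi s^2=\varepsilon\int\chi M_\varepsilon\,s\,q''(\eta)|\nabla\eta|^2+O(\varepsilon^{1/2}). \tag{3.7}$$

Now (3.3b), and (3.6) applied to $|q''|$, give $W(\chi)\le(1+\delta)\sigma_0M_+T$. □

**Lemma 3.5.** $M_-^2I^2\le\frac23\,T\,W(\chi)$.

*Proof.* Let $g\triangleq(|\nabla U|-C_2\varepsilon^2)_+$, with $C_2$ so large that $g=0$ in $K_\pm$. Then $g$ is Lipschitz, and $|\nabla g|\le|\nabla^2U|$. Taking $\zeta=\chi g\eta$ in (3.4c), we obtain

$$\begin{aligned}\int\chi g|\nabla\eta|^2&=-\int\chi\,\eta\nabla\eta\cdot\nabla g-\int\chi'g\,\eta\,\eta_x\\ &\le\Big(\varepsilon\int\chi\eta^2|\nabla\eta|^2\Big)^{1/2}\Big(\frac1\varepsilon\int\chi|\nabla^2U|^2\Big)^{1/2}+O(\varepsilon^{1/2}).\end{aligned} \tag{3.8}$$

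By (3.6) and Lemma 3.3, the right hand side tends to $(\frac23TW(\chi))^{1/2}$. Finally, $m|\nabla\omega|\le|\nabla U|+\frac12|m'|\le g+C\varepsilon^2$, and $\varepsilon^2\int|\nabla\eta|^2\to0$. □

The following is a localized form of a level set argument of the kind used by Talenti [16] for clamped plates.

**Lemma 3.6.** $\Lambda\ge\int\chi\,dx$, and $12M_-^2\Lambda^4\le A(\chi)^3\,W(\chi)$.

*Proof.* The first inequality holds because $\omega$ goes from $-\frac12$ to $\frac12$ on each vertical line.

For the second, fix $\varepsilon$ and an integer $n$. Let $a$ and $b$ be the integrals of $\chi$ over the parts of $\Omega$ where $\nabla\omega\ne0$ and $\nabla\omega=0$, respectively. Then $a>0$ and $(a+b)/\varepsilon\to A(\chi)$. Since $\nabla\omega=0$ a.e. on each level set, there are $-\frac12=t_0<\dots<t_n=\frac12$ such that $\chi$ has integral $a/n$ over each of the sets

$$B_j\triangleq\{t_{j-1}<\omega<t_j,\ \nabla\omega\ne0\}.$$

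Let $\Psi$ be piecewise affine, with $\Psi(t_j)=a(j/n-\frac12)$. The integral of $\chi/\Psi'(\omega)$ over $B_j$ is $t_j-t_{j-1}$, and these numbers add up to 1. With $V\triangleq U/m$, the Schwarz inequality therefore gives

$$\Big(\int\chi|\nabla\omega|\Big)^2\le\int\chi\Psi'(\omega)|\nabla\omega|^2=\int\chi\nabla[\Psi(\omega)]\cdot\nabla V=-\int\Psi(\omega)\,(\chi\Delta V+\chi'V_x). \tag{3.9a}$$

There is no boundary term, because $\nabla V$ is Lipschitz and vanishes in $K_\pm$. By (3.3a), $m\Delta V=s+O(\varepsilon^{1/2})$ and $mV_x=O(\varepsilon^{1/2})$. Since $|\Psi|\le C\varepsilon$ and $|\Omega|\le C\varepsilon$, the right hand side of (3.9a) equals $-\int\chi\Psi(\omega)s/m+O(\varepsilon^{1/2})$.

On $B_j$, the function $\Psi(\omega)/a$ takes values in the $j$-th of $n$ equal subintervals of $[-\frac12,\frac12]$. Elsewhere, $|\Psi(\omega)|\le a/2$. Hence

$$\int\chi\Psi(\omega)^2\le a^3\Big(\frac1{12}+\frac1n\Big)+\frac{a^2b}4\le(a+b)^3\Big(\frac1{12}+\frac1n\Big). \tag{3.9b}$$

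We apply the Schwarz inequality again, let $\varepsilon\to0$, and then let $n\to\infty$. The result is $M_-\Lambda^2\le(A(\chi)^3W(\chi)/12)^{1/2}$. □

Part (a) below is a length-area inequality (compare [2]). In part (b), the holomorphic function $(\eta_x-i\eta_y)^2$ is used to replace the level curves of $\omega$ by the axis of symmetry.

**Lemma 3.7.** (a) $T^2\le\Lambda I$. (b) Under the additional hypothesis of Theorem 3.2, $T^2\le I\int\chi\,dx$.

*Proof.* Taking $\zeta=\chi(\omega-\eta/2)$ in (3.4c), we get $\int\chi\nabla\omega\cdot\nabla\eta=\frac12\int\chi|\nabla\eta|^2+O(1)$. Hence $T\le\liminf\varepsilon\int\chi|\nabla\omega||\nabla\eta|$, and (a) follows from the Schwarz inequality.

In case (b), $\eta$ is odd in $y$, by uniqueness, and so is $\omega$. Let $\Omega^+\triangleq\Omega\cap S\cap\{y>0\}$. Consider the two pairs

$$F=\nabla\eta,\quad f=\chi(\eta-1);\qquad\qquad F=(2\eta_x\eta_y,\ \eta_y^2-\eta_x^2),\quad f=\chi(2\omega-1).$$

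In both, $F$ is smooth and divergence free in $\Omega\cap S$, and $F\cdot\nabla f$ is integrable. Also, $f\le0$ is continuous and vanishes on the upper face. We apply the divergence theorem to $F\min\{f+\delta,0\}$, which vanishes near that face, and let $\delta\downarrow0$. This gives

$$\int_{\Omega^+}F\cdot\nabla f=-\int F_2(x,0)f(x,0)\,dx. \tag{3.10a}$$

On the axis, $\eta=\eta_x=\omega=0$. So the first pair gives $\varepsilon\int\chi\,\eta_y(x,0)\,dx\to T$. For the second pair $|F|=|\nabla\eta|^2$, and we obtain

$$\int\chi\,\eta_y(x,0)^2\,dx\le\int\chi|\nabla\omega||\nabla\eta|^2+O(1/\varepsilon). \tag{3.10b}$$

Multiply by $\varepsilon^2$ and apply the Schwarz inequality on the axis. □

*Proof of Theorem 3.2.* Suppose that $W(\chi)>0$, so that $T>0$ by Lemma 3.4. Lemmas 3.5 and 3.7(a) give $M_-^2T^3\le\frac23\Lambda^2W(\chi)$. Cubing the inequality of Lemma 3.4, we obtain

$$W(\chi)^2\le\tfrac23\,\sigma_0^3\,M_+^3M_-^{-2}\,\Lambda^2. \tag{3.11a}$$

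We square this and eliminate $\Lambda^4$ by Lemma 3.6, to get

$$W(\chi)\le\tfrac13\,\sigma_0^2\,(M_+/M_-)^2A(\chi). \tag{3.11b}$$

Both inequalities are trivial when $W(\chi)=0$. By a partition of unity, any nonnegative function in $C_c^\infty(J')$ is a finite sum of functions like $\chi$, supported in intervals on which $M_+/M_-$ is as close to 1 as we wish. Hence (3.11b) implies (3.2a).

Next, Lemma 3.6 and (3.2a) give $36M_-^2(\int\chi\,dx)^4\le\sigma_0^2A(\chi)^4$. In the symmetric case, Lemma 3.7(b) gives (3.11a) with $\int\chi\,dx$ in place of $\Lambda$. The same partitions of unity now yield (3.2b) and (3.2c). □

For periodic shapes the inequalities hold with no error term.

**Corollary 3.8.** Let $\Pi$ be a Lipschitz domain lying between two disjoint, piecewise smooth, simple curves, each invariant under $x\mapsto x+1$. Let $\bar h$ be the area of one period $\Pi_0$. Let $\sigma=\mathcal AU$ be the stress of pure bending by a moment $M\ne0$; that is, $U$ is periodic, biharmonic and of finite energy per period, with $U=\pm M/2$ and $\nabla U=0$ on the two curves. Then $\sigma_{\max}\triangleq\sup|\sigma|_*$ satisfies

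$$\frac1{\bar h}\int_{\Pi_0}|\sigma|^2\le\frac13\sigma_{\max}^2,\qquad\sigma_{\max}\ge\frac{6|M|}{\bar h^2}. \tag{3.12}$$

Equality holds in the second inequality only if $\Pi$ is a straight strip.

*Proof.* We may assume that $\sigma_{\max}<\infty$. Theorem 3.2, applied to $\varepsilon\Pi$ and $\varepsilon^2U(\cdot/\varepsilon)$, gives (3.12). By the proof of (2.4a) and Jensen's inequality,

$$12M^2/\bar h^3\le\int_{\Pi_0}U_{yy}^2\le\int_{\Pi_0}|\nabla^2U|^2\le\tfrac13\sigma_{\max}^2\bar h .$$

In the case of equality the outer terms agree, so $U_{xx}=U_{xy}=0$. Then $U_x=0$, and in $\Pi$ the function $U$ is a nonconstant polynomial in $y$. The two curves lie in level sets of this polynomial, and so they are horizontal lines. □

## 4. OPTIMAL DESIGN OF A CANTILEVER OF ARBITRARY SHAPE

Let $\sigma_0>0$. For the cantilever, consider the problem

$$\mathbf G_\varepsilon\qquad v_\varepsilon\triangleq\inf\big\{\,|\Omega|/\varepsilon\ \big|\ \Omega\text{ is a plane beam, and }|\sigma|_*\le\sigma_0\text{ in }\Omega^\circ\big\}. \tag{4.1a}$$

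Beam theory proposes the depth of uniform strength,

$$h_*(x)\triangleq\big(6|M_c(x)|/\sigma_0\big)^{1/2}. \tag{4.1b}$$

**Theorem 4.1.** (a) $v_\varepsilon\to\int_0^Lh_*\,dx$ as $\varepsilon\to0$. (b) If $\Omega_\varepsilon$ is feasible for $\mathbf G_\varepsilon$ and $|\Omega_\varepsilon|/\varepsilon-v_\varepsilon\to0$, then the scaled section lengths $h_\varepsilon$ converge to $h_*$ in $L^1(0,L)$.

*Proof.* If $h$ is smooth and $h>h_*$ on $[0,L]$, then $\Omega_\varepsilon(h)$ is feasible for small $\varepsilon$, by Lemma 2.4(b). Hence $\limsup v_\varepsilon\le\int h_*\,dx$.

Now take any sequence of feasible beams with $|\Omega_\varepsilon|\le C\varepsilon$. Along a subsequence, the limits (3.1) exist for all $\chi\in C_c(0,L)$. Let $N\triangleq\{x\in(0,L)\mid M_c(x)\ne0\}$. By Lemma 2.2, Assumption 3.1 holds, for small $\varepsilon$, on each interval whose closure lies in $N$. Since $h_*=0$ in $(0,L)\setminus N$, (3.2b) gives $A\ge h_*\,dx$ on $(0,L)$. The mass of $A$ is at most the lower limit of $|\Omega_\varepsilon|/\varepsilon$ along the subsequence. This proves (a).

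In case (b), the same comparison of masses forces $A=h_*\,dx$. Let $\chi\in C_c^\infty(N)$ be nonnegative. Since $12M_c^2=\sigma_0^2h_*^4/3$, it follows from (2.4a), Lemma 3.3 and (3.2a) that $\limsup\int\chi h_*^4h_\varepsilon^{-3}\,dx\le\int\chi h_*\,dx$. Therefore

$$\limsup\int\chi\,\big[h_*^4h_\varepsilon^{-3}+3h_\varepsilon-4h_*\big]\,dx\le0. \tag{4.2}$$

The bracket is a strictly convex function of $h_\varepsilon$, with minimum $0$ at $h_*$. Hence $h_\varepsilon\to h_*$ in measure on $N$, and $(h_*-h_\varepsilon)_+\to0$ in $L^1(0,L)$. Since also $\int(h_\varepsilon-h_*)\,dx\to0$, we get convergence in $L^1$. The argument applies to every subsequence, which proves (b). □

In Galileo's problem $l=0$, and the tip force has magnitude $\mathcal F=\varepsilon^2|P|$. Theorem 4.1 states that the least area is

$$(1+o(1))\,\tfrac23\,(6\mathcal F/\sigma_0)^{1/2}L^{3/2}\qquad\text{as }\mathcal F\to0,$$

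and that the section lengths of almost optimal bodies approach his parabola. Neither the Poisson ratio nor the choice of strength criterion affects the answer.

## 5. OPTIMAL DESIGN OF CANTILEVER AND FIXED BEAMS WITH DEFLECTION CONSTRAINTS

In a fixed beam, making one part more flexible can reduce the moment elsewhere, and the deflection is not monotone in the depth either. A lower bound on area is therefore no longer enough. We must also show that a rough profile cannot be more flexible than a smooth one of the same strength. This is the role of (3.2c).

Let $P=0$, $0<\alpha<\beta<\infty$ and $\gamma\in[0,\infty]$. Let $H_{ad}$ be the set of measurable $h:[0,L]\to[\alpha,\beta]$ that, when $\gamma<\infty$, are Lipschitz with constant $\gamma$. For $h\in H_{ad}$, the Euler-Bernoulli moment $M(h)$ and deflection $w(h)$ satisfy

$$w''=12M/h^3,\qquad w(0)=w'(0)=0. \tag{5.1a}$$

For a cantilever, $M=M_c$. For a fixed beam, $M-M_c$ is the affine function determined by $w(L)=w'(L)=0$, that is, by the positive definite system

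$$\int_0^LMh^{-3}\,dx=\int_0^LxMh^{-3}\,dx=0. \tag{5.1b}$$

Everything below applies to either kind of support. Let $r$ be a positive continuous function on $[0,L]$, and let $\lambda>0$ be a constraint level. The Euler-Bernoulli problem is

$$\mathbf P(\lambda)\qquad\inf\Big\{\int_0^Lh\,dx\ \Big|\ h\in H_{ad},\ \ \frac{6|M(h)|}{h^2}\le\lambda\sigma_0\text{ a.e.},\ \ |w(h)|\le\lambda r\Big\}. \tag{5.2a}$$

For $\gamma<\infty$ this is the minimum weight problem of [11], without self-weight and without the constraint on the shear stress, which is of lower order in the slender limit. Its counterpart in elasticity is

$$\mathbf P_\varepsilon(\lambda)\qquad\inf\Big\{\int_0^Lh\,dx\ \Big|\ h\in H_{ad}^0,\ \ |\sigma|_*\le\lambda\sigma_0\text{ and }\varepsilon|u_2|\le\lambda r\text{ in }\Omega_\varepsilon(h)^\circ\Big\}, \tag{5.2b}$$

where $H_{ad}^0$ consists of the continuous, piecewise smooth elements of $H_{ad}$. We denote the two infima by $v(\lambda)$ and $v_\varepsilon(\lambda)$, with the value $+\infty$ for an infeasible problem.

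Let $\rho(y)\triangleq p(y/\varepsilon\alpha)$. Then $\rho'$ is a probability density supported in the core $|y|\le\varepsilon\alpha/2$. We define the mean deflection and rotation by

$$w_\varepsilon(x)\triangleq\varepsilon\int u_2\,\rho'\,dy,\qquad\theta_\varepsilon(x)\triangleq\varepsilon\int u_1\,\rho''\,dy. \tag{5.3}$$

The next lemma assigns an effective depth to any sequence of profiles.

**Lemma 5.1.** Let $h_\varepsilon\in H^0_{ad}$, with $\varepsilon\to0$. Along a subsequence, $h_\varepsilon\rightharpoonup\bar h$ and $h_\varepsilon^{-3}\rightharpoonup h_\flat^{-3}$ weakly in $L^2$, and there is an $\hat h\in H_{ad}$ with $\hat h\le h_\flat\le\bar h$ such that:

(a) $M_\varepsilon\to M(\hat h)$ in $C^2$, and $w_\varepsilon\to w(\hat h)$ uniformly;

(b) $\varepsilon^{-1}\int_\Omega\chi\,(\Delta U)^2\to\int12\chi M(\hat h)^2\hat h^{-3}\,dx$ for all $\chi\in C_c^\infty(0,L)$;

(c) $\hat h=\bar h$ if $h_\varepsilon\to\bar h$ uniformly, and in particular if $\gamma<\infty$.

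*Proof.* The weak limits exist along a subsequence, and $h_\flat\le\bar h$ by convexity. Lemma 2.4(a), with $k=\alpha$, gives $\int_\Omega|\sigma|^2\le C\varepsilon$, and lets us assume that $M_\varepsilon\to M$ in $C^2$. Let $G_\varepsilon(x)\triangleq\varepsilon^{-1}\int e:\sigma\,dy$, which is bounded in $L^1$. From (5.3),

$$\theta_\varepsilon'=\varepsilon\int e_{11}\rho''\,dy,\qquad w_\varepsilon'-\theta_\varepsilon=2\varepsilon\int e_{12}\,\rho'\,dy,$$

and so

$$|\theta_\varepsilon'|^2\le CG_\varepsilon,\qquad|w_\varepsilon'-\theta_\varepsilon|^2\le C\varepsilon^2G_\varepsilon. \tag{5.4a}$$

Both $w_\varepsilon$ and $\theta_\varepsilon$ vanish at a clamped end. Hence, along a subsequence, $w_\varepsilon\to w$ uniformly and $\theta_\varepsilon'\rightharpoonup w''$ in $L^2$, where $w=w'=0$ at the clamped ends.

Let $k>0$ be a fixed smooth function with $k\le h_\varepsilon$ for small $\varepsilon$. Set $\sigma^k\triangleq\mathcal AU_k[M_\varepsilon]$ and $Z\triangleq U-U_k[M_\varepsilon]$. Then $Z$ vanishes outside $\Omega$, and $\|\nabla^2Z\|_2\le C\varepsilon^{1/2}$. The Poincaré inequality on vertical lines gives $\|Z\|_{H^1}\le C\varepsilon^{3/2}$, and likewise $\|U_y\|_2\le C\varepsilon^{3/2}$. Let $\chi\in C_c^\infty(0,L)$ be nonnegative. Taking $\phi=\chi Z$ in (2.3b), we get

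$$\int_\Omega\chi\,e:\sigma=\int_\Omega\chi\,e:\sigma^k+O(\varepsilon^2). \tag{5.4b}$$

For $k=\alpha$, the right hand side is $\varepsilon\int\chi M_\varepsilon\theta_\varepsilon'\,dx+O(\varepsilon^2)$. Thus

$$\int\chi G_\varepsilon\,dx\to\int\chi Mw''\,dx. \tag{5.4c}$$

Since $e:\sigma=|\sigma|^2-2\nu\det\sigma$, (2.4b) shows that $\varepsilon^{-1}\int_\Omega\chi|\sigma|^2$ and $\varepsilon^{-1}\int_\Omega\chi(\Delta U)^2$ have the same limit.

For general $k$, we expand the $\chi$-weighted elastic energy of $\sigma-\sigma^k$, which is nonnegative, and use (5.4b). This gives $\int\chi G_\varepsilon\,dx\le\int12\chi M_\varepsilon^2k^{-3}\,dx+O(\varepsilon)$. Together with (2.4a) and (5.4a,c), it implies that, almost everywhere,

$$12M^2h_\flat^{-3}\le Mw''\le12M^2k^{-3},\qquad(w'')^2\le CMw''. \tag{5.4d}$$

Define $\hat h\triangleq(12M/w'')^{1/3}$ where $M\ne0$, and $\hat h\triangleq h_\flat$ elsewhere. By (5.4d), $w''=12M/\hat h^3$ a.e., and $k\le\hat h\le h_\flat$. The choice $k=\alpha$ gives $\hat h\ge\alpha$. If $h_\varepsilon\to\bar h$ uniformly, every smooth positive $k<\bar h$ is allowed, so $\hat h=\bar h$. When $\gamma<\infty$ the convergence is uniform, by the Ascoli-Arzelà theorem. In all cases $\hat h\in H_{ad}$, and uniqueness in (5.1a,b) gives $M=M(\hat h)$ and $w=w(\hat h)$. □

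The following is the analogue of the epiconvergence theorem in [11], with slenderness in place of mesh size.

**Theorem 5.2.** (a) Let $\lambda_\varepsilon\to\lambda>0$, and let $h_\varepsilon$ be feasible for $\mathbf P_\varepsilon(\lambda_\varepsilon)$. Then, along a subsequence, $h_\varepsilon\rightharpoonup\bar h$, and some $\hat h\le\bar h$ is feasible for $\mathbf P(\lambda)$. If $\gamma<\infty$, then $\hat h=\bar h$. Whenever $\hat h=\bar h$, the subsequence converges strongly in $L^2$.

(b) Let $h$ be feasible for $\mathbf P(\lambda)$, and let $\lambda'>\lambda$. Then every $L^2$ neighborhood of $h$ contains a smooth function that is feasible for $\mathbf P_\varepsilon(\lambda')$ for all small $\varepsilon$.

*Proof.* We begin with (a). Take $\hat h$ from Lemma 5.1, and let $M=M(\hat h)$. Since $w_\varepsilon$ is an average of $\varepsilon u_2$, we have $|w(\hat h)|\le\lambda r$. Consider any interval whose closure lies in $(0,L)$ and contains no zero of $M$. There Assumption 3.1 holds for small $\varepsilon$, with any stress bound larger than $\lambda\sigma_0$. By (3.2c) and Lemma 5.1(b),

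$$12M^2\hat h^{-3}\le\big(\tfrac23|M|\lambda^3\sigma_0^3\big)^{1/2}\quad\text{a.e.} \tag{5.5}$$

Where $M\ne0$, this is exactly $6|M|/\hat h^2\le\lambda\sigma_0$. Where $M=0$, that constraint is trivial. Hence $\hat h$ is feasible.

If $\hat h=\bar h$, then $h_\flat=\bar h$, and so

$$6\beta^{-5}\int(h_\varepsilon-\bar h)^2\,dx\le\int\big[h_\varepsilon^{-3}-\bar h^{-3}+3\bar h^{-4}(h_\varepsilon-\bar h)\big]\,dx\to0 .$$

Next we prove (b). Extend $h$ beyond $[0,L]$ by its end values if $\gamma<\infty$, and by $\beta$ otherwise. Its mollifications $h_j$ belong to $H_{ad}$ and converge to $h$ a.e. By (5.1a,b), $M(h_j)\to M(h)$ and $w(h_j)\to w(h)$ uniformly. The function $h_0\triangleq(6|M(h)|/\lambda\sigma_0)^{1/2}$ is continuous and $h\ge h_0$ a.e., so $h_j\ge h_0-o(1)$ uniformly. Since also $h_j\ge\alpha$, for large $j$ the function $h_j$ is feasible for $\mathbf P((\lambda+\lambda')/2)$.

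Fix such a $j$, and consider the beams $\Omega_\varepsilon(h_j)$. By Lemma 5.1(a,c), $M_\varepsilon\to M(h_j)$ and $w_\varepsilon\to w(h_j)$ uniformly. Lemma 2.4(b) now gives the stress constraint of $\mathbf P_\varepsilon(\lambda')$ for small $\varepsilon$. It also shows that $\partial u_2/\partial y$ is uniformly bounded in $\Omega^\circ$. Hence $|\varepsilon u_2-w_\varepsilon|\le C\varepsilon^2$ there, and the deflection constraint follows. □

**Corollary 5.3.** (a) For every $\lambda>0$,

$$v(\lambda)\le\liminf_{\varepsilon\to0}v_\varepsilon(\lambda)\le\limsup_{\varepsilon\to0}v_\varepsilon(\lambda)\le\lim_{\mu\uparrow\lambda}v(\mu). \tag{5.6}$$

In particular, $v_\varepsilon(\lambda)\to v(\lambda)$ for all but countably many $\lambda$.

(b) For every $\lambda>0$ there are $\lambda_\varepsilon\downarrow\lambda$ such that $v_\varepsilon(\lambda_\varepsilon)\to v(\lambda)$.

(c) Suppose that $\lambda_\varepsilon\to\lambda$, that $h_\varepsilon$ is feasible for $\mathbf P_\varepsilon(\lambda_\varepsilon)$, and that $\int h_\varepsilon\,dx\to v(\lambda)$. Then every subsequence has a further subsequence that converges in $L^2$ to a global minimizer of $\mathbf P(\lambda)$.

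*Proof.* Theorem 5.2(a) gives $v(\lambda)\le\liminf v_\varepsilon(\lambda_\varepsilon)$ whenever $\lambda_\varepsilon\to\lambda$. Theorem 5.2(b) gives $\limsup v_\varepsilon(\lambda')\le v(\lambda)$ whenever $\lambda'>\lambda$. These imply (5.6) and, by a diagonal choice, (b). The monotone function $v$ has at most countably many discontinuities, which completes (a).

In (c), $v(\lambda)\le\int\hat h\,dx\le\int\bar h\,dx=v(\lambda)$. So $\hat h=\bar h$ is a minimizer, and the convergence is strong. □

The faces of $\Omega_\varepsilon(h)$ have slope $\pm\varepsilon h'/2$. A fixed positive bound on this physical slope is satisfied, for small $\varepsilon$, by the smooth designs of Theorem 5.2(b). Hence Corollary 5.3, with $\gamma=\infty$, remains true when such a bound is added to $\mathbf P_\varepsilon(\lambda)$.

## 6. CONCLUSION

The constant 6 in the flexure formula is the sharp constant in an isoperimetric inequality for plane elastic strips without holes. As a consequence, in the slender limit and away from the end zones, no simply connected cantilever of the kind in Definition 2.1 is lighter than the beam of uniform strength. For symmetric cantilever and fixed beams with depth bounds, the Euler-Bernoulli problem gives the limiting optimal weight and designs under stress and deflection constraints, in the sense of Corollary 5.3. A slope bound is not needed for this.

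Our results concern optimal values and global minimizers. We have not treated stationary points, self-weight, buckling or three dimensional bodies. We also do not know whether the mean depth in the second inequality of (3.12) can be replaced by the least distance between the faces.

## A1. APPENDIX: PROOF OF LEMMA 2.4

We begin with part (a). The field $\mathcal AU_k[M_c]$ is divergence free. Since $k\le h$, it has the prescribed tractions on the faces. Its traction on $\Gamma_L$ is vertical, with density $\varepsilon P\,p'(y/\varepsilon k(L))/k(L)$, as prescribed for a cantilever. Its energy is $O(\varepsilon)$. The principle of minimum complementary energy therefore gives $\int_\Omega|\sigma|^2\le C\varepsilon$. By (2.4a), $M_\varepsilon$ is bounded in $L^2$. Since $M_\varepsilon-M_c$ is affine, $M_\varepsilon$ is bounded in $C^4$.

For part (b) we use an energy decay argument of Saint-Venant type (compare [12]). Define

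$$Z(X,Y)\triangleq\varepsilon^{-2}\big(U-U_h[M_\varepsilon]\big)(\varepsilon X,\varepsilon Y),\qquad0<X<L/\varepsilon,\quad|Y|<h(\varepsilon X)/2. \tag{A1.1}$$

Then $Z$ and $\nabla Z$ vanish on the faces, and $\|\nabla^2Z\|_2^2\le C/\varepsilon$ by part (a). The rescaled function $U_h[M_\varepsilon]$ is cubic in $Y$, and each $X$ derivative produces a factor $\varepsilon$. Hence $|\Delta^2Z|\le C\varepsilon^2$.

Let $\sqrt\varepsilon<\varepsilon X_0<L-\sqrt\varepsilon$, and let $D(t)$ be the integral of $|\nabla^2Z|^2$ over $|X-X_0|<t$. For $1\le t\le\varepsilon^{-1/2}-1$, let $\zeta(X)$ be a cutoff with uniformly bounded derivatives, equal to 1 for $|X-X_0|\le t$ and to 0 for $|X-X_0|\ge t+1$. We test the equation for $Z$ with $\zeta Z$, and use the Poincaré inequality on vertical lines. This gives

$$D(t)\le C\,[D(t+1)-D(t)]+C\varepsilon^2(t+1)^{1/2}D(t+1)^{1/2}. \tag{A1.2}$$

The last term is at most $\frac12D(t+1)+C'\varepsilon^4(t+1)$. Hence

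$$D(t)\le\kappa D(t+1)+C'\varepsilon^4(t+1),\qquad\kappa\triangleq\frac{C+1/2}{C+1}<1. \tag{A1.3}$$

Iterating from $t=2$, we obtain $D(2)\le C\varepsilon^{-1}\kappa^{1/\sqrt\varepsilon}+C\varepsilon^4\le C\varepsilon^4$.

The rescaled faces are uniformly smooth and a uniformly positive distance apart. The local estimate of [1] for the Dirichlet problem for $\Delta^2$ therefore holds with a constant independent of $\varepsilon$ and $X_0$:

$$\|Z\|_{H^4(|X-X_0|<1)}\le C\big(\|\Delta^2Z\|_{L^2(|X-X_0|<2)}+\|Z\|_{H^2(|X-X_0|<2)}\big)\le C\varepsilon^2. \tag{A1.4}$$

By the Sobolev embedding, $|\sigma-\mathcal AU_h[M_\varepsilon]|\le C\varepsilon^2$ in $\Omega^\circ$. Now (2.6) follows from (2.5). □
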